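\documentclass[oneside,a4paper]{article}

\usepackage{times,amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{principle}{Principle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\WW}{\bm{\mathcal{W}}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\begin{center}
  {\Large A Forward Proof of the Suboptimal Local Minima Free \\[1mm]
  Condition for Feedforward Neural Networks} \\[5mm]
  Claude. Autonomous unpublished manuscript \\[5mm]
\end{center}

\begin{abstract}
  Although the training loss of a neural network is non-convex, all of its
  local minima can be global.
  A theorem of Shen guarantees this whenever the vector of error gradients lies
  in the row span of a matrix built from the layers of the network.
  This work proves the theorem by differentiating in one real variable.
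  The coefficients in the row span condition are read as a direction in weight
  space, and the slope of the loss in this direction is a sum of squares.
  Neither backpropagation nor a system of critical point equations is needed.
  Furthermore, for the squared loss with a linear output layer, the theorem is
  obtained without differentiating the network at all.
\end{abstract}

\begin{center}
  \textbf{\small Index Terms} \\[2mm]
  Multilayer Perceptrons (MLPs), exact learning, suboptimal local minima,
  directional derivative.
\end{center}

\section{Introduction}
Training a Multi-Layer Perceptron (MLP) amounts to minimising a non-convex
function, and suboptimal local minima can occur even in very wide networks
\cite{ding}.
Conditions that exclude them have therefore been sought for a long time, e.g.\
in \cite{gori,nguyen}.
In this work, we consider the condition in the main theorem of Shen
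\cite[Theorem~1]{shen}.
It requires the vector $\bm{\varepsilon}$ of sample-wise error gradients to lie
in the row span of an explicit matrix $\mathbf{P}$, and it allows any depth,
any smooth activation function, and non-convex error functions.

The established approach is a critical point analysis.
The work in \cite{shen} computes the gradient of the loss by backpropagation,
vectorises it layer by layer, and assembles the system
$\mathbf{P}\bm{\varepsilon}=0$, whose non-trivial solutions are then excluded.
The same system appears earlier in \cite{soudry}, for piecewise linear networks
with the squared loss.
Later works \cite{shen2,psaros,wang} use the same factorisation of the gradient
together with a full rank condition, which is more restrictive than the row
span condition.
Two other approaches move the problem to the output space.
The one in \cite{kawaguchi} compares critical points with a linearised model,
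and needs a convex error function.
The one in \cite{nouiehed} needs the network mapping to be locally open.
Neither property is assumed in \cite{shen}.

In this work, we start from the hypothesis instead of the gradient.
The row span condition supplies one coefficient per weight, hence a line in
weight space, and it suffices to examine the loss on that line.
The only tool is the classic forward propagation of a directional derivative
\cite{wengert,pearlmutter}.
The argument in \cite{shen} is already elementary, and the chain rule underlies
both proofs.
What is gained in the general case is thus the removal of intermediate steps,
and we do not claim a new mechanism (see Remark~\ref{rmk:compare}).

\section{Exact learning with MLPs}
We adopt the setting of \cite{shen}.
An MLP with $L$ layers has weights $\W=(W_{1},\ldots,W_{L})$ in
$\WW:=\mathbb{R}^{n_{0}\times n_{1}}\times\ldots\times
\mathbb{R}^{n_{L-1}\times n_{L}}$.
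It sends an input $\phi_{0}=x$ to the output $F(\W,x):=\phi_{L}$ through
\begin{equation}
\label{eq:layer}
  \phi_{l}:=\sigma_{l}\big(W_{l}^{\top}\phi_{l-1}-b_{l}\big),
  \qquad l=1,\ldots,L.
\end{equation}
Here, the biases $b_{l}$ are fixed, and the activation functions $\sigma_{l}$
are differentiable and act entry-wise.
The output layer is called \emph{linear} if
$\phi_{L}=W_{L}^{\top}\phi_{L-1}$.
For samples $(x_{i},y_{i})_{i=1}^{T}$ and an error function $E$, the total loss
is
\begin{equation}
\label{eq:loss}
  \J(\W):=\frac{1}{T}\sum_{i=1}^{T}E\big(F(\W,x_{i}),y_{i}\big).
\end{equation}
The two standing hypotheses of \cite{shen} are as follows.

\begin{assumption}[Exact learning]
\label{ass:exact}
  Some $\W^{*}\in\WW$ realises a \emph{finite exact approximator}, i.e.,
  $F(\W^{*},x_{i})=y_{i}$ for all $i$.
\end{assumption}

\begin{principle}[Error function]
\label{prin:error}
  For each target $y$, the function
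  $E(\cdot,y)\colon\mathbb{R}^{n_{L}}\to\mathbb{R}$ is differentiable, and each
  of its critical points is a global minimum.
\end{principle}

\begin{remark}
\label{rmk:target}
  An error function is understood to be minimal at the target, i.e.,
  $E(y,y)\le E(z,y)$ for all $z$.
  This is used tacitly in \cite[Remark~1]{shen}, and we use it only to see that
  $\W^{*}$ is a global minimum.
  That claim would otherwise be false: take $F(w,x)=wx$, the single sample
  $(1,0)$, and $E(z,y)=(z-y-1)^{2}$.
\end{remark}

To express the row span condition, we put
$\Sigma'_{l}:=\diag\big(\sigma'_{l}(W_{l}^{\top}\phi_{l-1}-b_{l})\big)$ and
\begin{equation}
\label{eq:psi}
  \Psi_{l}:=\Sigma'_{l}\,(W_{l+1}\Sigma'_{l+1})\cdots(W_{L}\Sigma'_{L}),
\end{equation}
so that $\Psi_{L}=\Sigma'_{L}$.
A superscript $(i)$ refers to the input $x_{i}$, and $e_{i}$ denotes the
gradient of $E(\cdot,y_{i})$ at $\phi_{L}^{(i)}$.
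The vector $\bm{\varepsilon}(\W)$ stacks $e_{1},\ldots,e_{T}$.
The matrix $\mathbf{P}(\W)$ has one block row per layer $l$ and one block column
per sample $i$, with blocks $\Psi_{l}^{(i)}\otimes\phi_{l-1}^{(i)}$.
In other words, it has one row for each weight $(W_{l})_{jk}$, and the $i$-th
part of this row is the $j$-th entry of $\phi_{l-1}^{(i)}$ times the $k$-th row
of $\Psi_{l}^{(i)}$.
Let us name the coefficient of this row in a linear combination $(H_{l})_{jk}$.
Then $\bm{\varepsilon}(\W)$ lies in the row span of $\mathbf{P}(\W)$ precisely
when some $\mathbf{H}=(H_{1},\ldots,H_{L})\in\WW$ satisfies
\begin{equation}
\label{eq:span}
  e_{i}^{\top}=\sum_{l=1}^{L}\phi_{l-1}^{(i)\top}H_{l}\,\Psi_{l}^{(i)},
  \qquad i=1,\ldots,T.
\end{equation}

\section{Directional analysis of MLP training}
\label{sec:proof}
We now give the complete proof.
Let $\W$ be a local minimum of $\J$, and let $\mathbf{H}$ satisfy
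Eq.~\eqref{eq:span} at $\W$.
We move the weights along the line $\W+t\mathbf{H}$, and write a dot for the
derivative at $t=0$.
For each sample, Eq.~\eqref{eq:layer} gives
\begin{equation}
\label{eq:forward}
  \dot{\phi}_{l}^{\top}
  =\phi_{l-1}^{\top}H_{l}\Sigma'_{l}+\dot{\phi}_{l-1}^{\top}W_{l}\Sigma'_{l},
  \qquad \dot{\phi}_{0}=0.
\end{equation}
Thus layer $l$ contributes the term $\phi_{l-1}^{\top}H_{l}\Sigma'_{l}$, which
each later layer $k$ multiplies by $W_{k}\Sigma'_{k}$.
At the output, these terms add up to the right hand side of
Eq.~\eqref{eq:span}.
Hence $\dot{\phi}_{L}^{(i)}=e_{i}$, and local minimality yields
\begin{equation}
\label{eq:key}
  0=T\dot{\J}=\sum_{i=1}^{T}e_{i}^{\top}\dot{\phi}_{L}^{(i)}
   =\sum_{i=1}^{T}\|e_{i}\|^{2}.
\end{equation}
So every $e_{i}$ is zero.
By Principle~\ref{prin:error}, $\W$ minimises every summand in
Eq.~\eqref{eq:loss}, and hence minimises $\J$.
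The same holds for $\W^{*}$, whose outputs are the targets.
This proves the theorem.

\begin{theorem}[Shen's suboptimal local minima free condition]
\label{thm:main}
  Suppose that Assumption~\ref{ass:exact} and Principle~\ref{prin:error} hold,
  and that for every $\W\in\WW$
  \begin{enumerate}[(1)]
    \item $\mathbf{P}(\W)\neq0$,
    \item $\bm{\varepsilon}(\W)$ belongs to the row span of $\mathbf{P}(\W)$.
  \end{enumerate}
  Then $\J$ has a global minimum that realises a finite exact approximator, and
  every local minimum of $\J$ is global.
\end{theorem}

\begin{remark}
\label{rmk:pointwise}
  The proof does not use condition~(1), and it uses condition~(2) only at the
  point under examination.
  Local minimality enters only through $\dot{\J}=0$.
  Hence, under Principle~\ref{prin:error} alone, every critical point at which
  condition~(2) holds is a global minimum.
  If each $y_{i}$ is the only minimiser of $E(\cdot,y_{i})$, then every such
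  point fits the samples exactly.
\end{remark}

\begin{remark}
\label{rmk:compare}
  Three steps of the critical point analysis have been dropped, namely
  (i)~computing the gradient of $\J$ in every layer,
  (ii)~vectorising and stacking these gradients into
  $\mathbf{P}\bm{\varepsilon}=0$, and
  (iii)~comparing the kernel of $\mathbf{P}$ with its row span.
  Step~(iii) uses just one linear combination of the $\sum_{l}n_{l-1}n_{l}$
  equations from step~(ii).
  That combination is Eq.~\eqref{eq:key}, and the recursion~\eqref{eq:forward}
  reaches it directly.

  In fact, the last step of our proof does not need $\J$ to have a gradient.
  Suppose only that, along some ray from a local minimum, each output
  $\phi_{L}^{(i)}$ has right derivative $-e_{i}$.
  Then $T\J$ has right derivative $-\sum_{i}\|e_{i}\|^{2}$, which cannot be
  negative, and the minimum is again global.
  This version remains valid at the kinks of a network with rectified linear
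  units.
\end{remark}

\section{Case studies}
Theorem~\ref{thm:main} imposes condition~(2) at all weights.
In this section, we examine what it says at two special choices of weights.
The results are not needed for Section~\ref{sec:proof}, and their proofs are
given in the appendices.

\subsection{Zero weights in the output layer}
For the squared loss with a linear output layer, even the
recursion~\eqref{eq:forward} can be avoided.
We move along a segment in the output weights, a device familiar from the study
of wide networks, e.g.\ in \cite{venturi}.
Here, its end point comes from condition~(2) at $W_{L}=0$, so that no width is
required.

\begin{proposition}
\label{prop:segment}
  Let the output layer be linear, let $E(z,y)=\|z-y\|^{2}$, and let
  condition~(2) hold on all of $\WW$.
  Then, for each $\W\in\WW$, there is a matrix $V$ such that
  \begin{equation}
  \label{eq:segment}
    \J\big(W_{1},\ldots,W_{L-1},(1-t)W_{L}+tV\big)=(1-t)^{2}\J(\W),
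    \qquad t\in\mathbb{R}.
  \end{equation}
\end{proposition}

Both claims of Theorem~\ref{thm:main} can be read off from
Eq.~\eqref{eq:segment}.
Small $t>0$ shows that a local minimum has zero loss, and $t=1$ gives a finite
exact approximator.
In this case, Assumption~\ref{ass:exact} is therefore a consequence of
condition~(2).

\subsection{Zero weights in all layers}
It is acknowledged in \cite{shen} that condition~(2) is difficult to meet, and a
degeneracy of deep networks at $\W=0$ is pointed out in \cite{soudry}.
In the present setting, it takes the following form.

\begin{proposition}
\label{prop:zero}
  If $L\ge2$, then $\operatorname{rank}\mathbf{P}(0)\le n_{L}$.
  If moreover $E$ is the squared loss and condition~(2) holds at $\W=0$, then
  $y_{1}=\ldots=y_{T}$.
\end{proposition}

\begin{remark}
  With a hidden layer and $T\ge2$, the matrix $\mathbf{P}(\W)$ thus cannot have
  rank $Tn_{L}$ for all $\W$, as is assumed in \cite[Proposition~1]{shen}.
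  For such networks, the useful form of the theorem is the pointwise one in
  Remark~\ref{rmk:pointwise}.
  For example, with a linear output layer, Eq.~\eqref{eq:span} can be solved by
  $H_{L}$ alone wherever $\phi_{L-1}^{(1)},\ldots,\phi_{L-1}^{(T)}$ are linearly
  independent.
\end{remark}

\section{Conclusion}
The row span condition describes a line in weight space along which the initial
velocity of each output is its own error gradient.
The slope of the loss on this line is a sum of squares, and Shen's theorem
follows in full generality.
Deciding whether the condition holds at the local minima of a given network is a
separate and harder problem, which this work does not address.

\appendix

\section{Proof of Proposition~\ref{prop:segment}}
\begin{proof}
  Replacing $W_{L}$ by zero leaves all $\phi_{L-1}^{(i)}$ unchanged, and gives
  $e_{i}=-2y_{i}$, $\Psi_{L}^{(i)}=I$, and $\Psi_{l}^{(i)}=0$ for $l<L$.
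  At these weights, Eq.~\eqref{eq:span} reads
  $-2y_{i}=H_{L}^{\top}\phi_{L-1}^{(i)}$.
  With $V:=-H_{L}/2$, we get
  \[
    \big((1-t)W_{L}+tV\big)^{\top}\phi_{L-1}^{(i)}-y_{i}
    =(1-t)\big(W_{L}^{\top}\phi_{L-1}^{(i)}-y_{i}\big).
  \]
  Averaging the squared norms over $i$ gives Eq.~\eqref{eq:segment}.
\end{proof}

\section{Proof of Proposition~\ref{prop:zero}}
\begin{proof}
  At $\W=0$, neither $\phi_{l}=\sigma_{l}(-b_{l})$ nor $\Sigma'_{l}$ depends on
  the sample for $l\ge1$, and $\Psi_{l}=0$ for $l<L$.
  Since $L-1\ge1$, all block columns of $\mathbf{P}(0)$ coincide, which gives
  the rank bound.
  Condition~(2) then forces $e_{1}=\ldots=e_{T}$.
  For the squared loss we have $e_{i}=2(\phi_{L}-y_{i})$, so the targets are
  equal.
\end{proof}

\end{document}
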